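# A Berry–Esseen Theory of Post-Selection Inference with Many Partially Identified Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy chosen from estimated welfare bounds can be evaluated by inverting a truncated normal distribution. We give finite-sample guarantees for this method when the policies and bounds may far outnumber the observations and the reported policy is rarely selected. The estimates are means of bounded i.i.d. observations, or are close to such means, and have variances bounded away from zero. The selection rule is built from maxima, minima and averages and need not be randomized.

Let $\Lambda$ be a large multiple of the sum of the rule's depth and $\log(nq/\pi)$. Here $n$ is the sample size, $q$ the number of estimated bound components and $\pi$ the selection probability. Suppose $\Lambda^2\log n$ is small relative to $\sqrt n$. A guard of order $\Lambda^2\log n/\sqrt n$ standard errors around the selection boundary then gives nominal conditional coverage, up to an error exponentially small in $\Lambda$, with no restriction on correlations. If near-ties are unlikely, the ordinary unguarded pivot is also accurate. For maximin, minimax regret and Hurwicz rules with positive weight on the lower bound, covariance eigenvalues bounded below imply that it is conditionally uniform up to $O(\Lambda^{5/2}\log n/\sqrt n)$. The power of $n$ is optimal in both results.

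## 1 Introduction

A policymaker who knows welfare only up to bounds usually has a long list of options. A few hundred characteristics generate thousands of simple targeting rules, and the number of dynamic treatment regimes is doubly exponential in the horizon. Each option has its own intersection bounds. She picks an option by comparing the estimated bounds, and then wants a confidence interval (CI) that is reliable in the samples that lead to this choice.

Han and McCloskey (2024) construct such CIs by extending the truncated-normal method of Lee et al. (2016) and Andrews et al. (2024) to partial identification. Their theory fixes the numbers of policies and bounds, and it requires each comparison made by the rule to have nondegenerate variance. It shows that any shortfall in conditional coverage vanishes *after multiplication by the selection probability*. With many comparable policies every selection probability is small, so this criterion no longer protects any particular recommendation.

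This paper bounds the conditional error itself. We assume bounded i.i.d. influence functions, an accurate covariance estimator, and a lower bound on the variance of the component being reported. The rule must be computable from averages and at most $\Lambda$ layers of pairwise maxima and minima. With $q$ estimated components, the standard decision rules need $O(\log q)$ layers. For sample means, with $\Lambda\ge\log(4nq)$ and $\Lambda^2\log n$ small relative to $\sqrt n$, we prove three things.

1. **Coverage (Theorem 6.1).** Treat outcomes within a distance of order $\Lambda^2\log n/\sqrt n$ of the selection boundary conservatively. The resulting CI has nominal coverage, conditional on a policy selected with probability $\pi$, up to an error $O(q^2e^{-\Lambda}/\pi)$. The data may be discrete, the covariance matrix singular and exact ties common. Both $\log q$ and $\log(1/\pi)$ may grow almost as fast as $n^{1/4}$.
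2. **Accuracy (Theorem 6.2).** The guarded and unguarded pivots are both conditionally uniform up to $O(\Lambda^{5/2}\log n/\sqrt n)$, the relative probability of a near-tie, and an exponentially small term. We bound the near-tie probability when a bounded reweighting of the population can favor the observed choice. For the main decision rules with nondegenerate covariance, this gives a Berry–Esseen theorem for a procedure with no tuning parameter (Corollary 6.1).
3. **Sharpness (Proposition 6.2).** A guard of $1/(4\sqrt n)$ can give zero conditional coverage. The guard thus has the right order up to logarithms, namely the order of one observation's influence.

The closest earlier result is that of Tian and Taylor (2017). They prove convergence of polyhedral pivots in growing dimension, on average over selections and under a condition on the truncation interval. Tibshirani et al. (2018) prove uniform validity in fixed dimension and exhibit a failure in high dimension. Tian and Taylor (2018) and Panigrahi (2023) allow rare selections, using randomization or data withheld from selection.

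Gaussian approximation over high-dimensional rectangles is now very precise (Chernozhukov, Chetverikov and Koike, 2023; Aronow and Lopatto, 2026; Chernozhukov et al., 2026), including in relative error (arXiv:2612.11551). Peccati and Turchi (2021) treat min–max statistics, with bounds polynomial in one of the two dimensions. These results do not cover the event that a selective CI fails, which is determined by a ratio of integrals over a random set.

Our proof makes no Gaussian approximation to the vector of estimates. It replaces only the reported coordinate by an independent normal variable, and leaves the distribution of the residual vector unchanged. Theorem 6.3 shows that rules of moderate depth cannot detect this replacement above the guard scale, apart from an exponentially small probability.

Several tools are borrowed: smooth maxima (Chatterjee, 2005; Chernozhukov et al., 2013), Slepian's interpolation, exchangeable pairs (Stein, 1986) and sorting networks (Ajtai et al., 1983). Using symmetry among the observations to bring in maximal inequalities is also central to Chernozhukov et al. (2022) and Chernozhukov, Chetverikov and Koike (2023). The step we believe to be new is Lemma A.2. It applies that symmetry at every order of an Euler–Maclaurin-type expansion, and so reaches almost the scale of one observation.

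Section 2 gives a motivating example and Section 3 illustrates the difficulties. Sections 4 and 5 describe the class of selection rules. Section 6 contains the CIs and the main results. All proofs are in the Appendix.

## 2 Motivating Example: Targeting with Many Characteristics

Let the outcome $Y$ and treatment $D$ be binary. Policy $d\in\{1,\dots,K\}$ treats individuals whose binary characteristic $V_d$ equals one, so its welfare is $W(d)=\mathbb E[Y(V_d)]$. Suppose each of the binary instruments $Z_1,\dots,Z_J$ is independent of the counterfactual outcomes and characteristics. The argument of Manski (1990) gives
$$
\max_{j,z}\mathbb P(Y=1,D=V_d\mid Z_j=z)\le W(d)\le\min_{j,z}\{1-\mathbb P(Y=0,D=V_d\mid Z_j=z)\}.
$$
There are $4KJ$ estimated components, possibly many more than observations. They are discrete, and their covariance matrix is typically singular. If the policies perform similarly, each is selected with probability of roughly $1/K$. The dynamic regimes studied by Han (2024) raise the same issues.

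## 3 What Goes Wrong with Many Policies: An Illustration

### 3.1 Why Can the Polyhedral Interval Fail?

Han and McCloskey (2024) reduce a Hurwicz selection to one polyhedron by conditioning on the active components of every competitor. This is unsafe when there are many competitors.

Suppose policy $0$ is far ahead of $n$ others. Each observation contains independent fair bits $\xi_0$ and $\xi_{e1},\xi_{e2},\xi_{e3}$ for $e=1,\dots,n$. The active lower component of policy $0$ is the sample mean of $\xi_0$ plus a constant. The two lower components of competitor $e$ are the sample means of $\xi_0+\xi_{e1}$ and $\xi_{e2}+\xi_{e3}$. All other comparisons are far from ties.

Given typical values of $\xi_0$, each competitor's two components tie with probability of order $n^{-1/2}$, independently across competitors. Some tie therefore occurs with probability tending to one. If ties are resolved in favor of the second component, the upper truncation limit equals the observed statistic, and every candidate value is rejected.

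This does not contradict their fixed-dimensional theorems. It suggests conditioning on less, which leads to nonconvex selection events.

### 3.2 Why Not Use a Central Limit Theorem?

For nonconvex events, a Gaussian approximation can misstate the selection probability badly. Let $n$ be even, let $h=n^{-1/2}$, and let $x$ be $h$ times a sum of $n$ independent random signs. Put
$$
g(y)=\max_{0\le i\le n}\{h/2-|y-t_i|\},\qquad t_0=0,\quad t_i=-(2i-1)h\ \ (i\ge1).\tag{1}
$$
Since $x\in2h\mathbb Z$, the event $\{g(x)>0\}$ equals $\{x=0\}$ and has probability of order $n^{-1/2}$. Under a standard normal distribution its probability tends to $1/4$. Our coverage theorem nevertheless applies to this rule.

## 4 General Framework

Policies lie in a finite set $\mathcal D$, and welfare satisfies
$$
L(d)\equiv\max_{j\le J_L}\mu^L_{d,j}\ \le\ W(d)\ \le\ \min_{j\le J_U}\mu^U_{d,j}\equiv U(d).
$$
Stack all components in $\mu\in\mathbb R^q$. They may be linearly dependent, as when they are affine functions of a shorter reduced-form vector.

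Let $\widehat\mu$ estimate $\mu$ and write $x=\sqrt n\,\widehat\mu$. The plug-in bounds $\widehat L(d)$ and $\widehat U(d)$ are attained at the active indices $\widehat j_L(d)$ and $\widehat j_U(d)$. The selected set is $\widehat{\mathcal D}$, and $\pi_d=\mathbb P(d\in\widehat{\mathcal D})$.

**Definition 4.1 (Depth).** The functions of depth at most $k$ on $\mathbb R^q$ are defined recursively.

1. An affine function $b_0+b'y$ with $\|b\|_1\le1$ has depth $0$.
2. The maximum or minimum of two functions of depth at most $k$ has depth at most $k+1$.
3. A convex combination of finitely many functions of depth at most $k$ has depth at most $k$.

These functions are 1-Lipschitz for $\|\cdot\|_\infty$. Negation, translation and adding a constant preserve depth. A maximum of $N$ terms adds $\lceil\log_2N\rceil$ to the depth. The total number of operations is unrestricted.

Throughout, $n\ge3$, $\Lambda\ge\log(4nq)$, $\zeta\ge0$ and $\tau\in(0,1]$ are given numbers.

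**Assumption 4.1.** For each of the two endpoints, every event $\{d\in\widehat{\mathcal D}\}$ is partitioned into *cells* on which that endpoint's active index is constant. There are at most $q^2$ cells per endpoint in total. Each cell $E$ has a known continuous *margin* $\widehat g$, possibly data-dependent, such that
$$
\{\widehat g(x)>0\}\subseteq E\subseteq\{\widehat g(x)\ge0\}.
$$
There is also a nonrandom $g$ of depth at most $\Lambda$ with $\mathbb P(\sup_y|\widehat g(y)-g(y)|>\zeta)\le e^{-\Lambda}$.

Ties may be broken in any way. In most applications $\widehat g=g$.

## 5 Examples

Use the cells $\{d\in\widehat{\mathcal D},\ \widehat j_L(d)=j,\ \widehat j_U(d)=j'\}$, which do not record the competitors' active indices. For $y\in\mathbb R^q$ put $L_d=y^L_{d,j}$ and $U_d=y^U_{d,j'}$. For $e\ne d$ put $L_e=\max_iy^L_{e,i}$ and $U_e=\min_iy^U_{e,i}$. The margin is
$$
g=\min\Big\{g^{\rm sel},\ \tfrac12\min_{i\ne j}(L_d-y^L_{d,i}),\ \tfrac12\min_{i\ne j'}(y^U_{d,i}-U_d)\Big\},\tag{2}
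$$
where $g^{\rm sel}$ depends on the rule.

**Example 1 (Hurwicz rule).** For nonnegative weights with $w_L+w_U=1$,
$$
g^{\rm sel}=\tfrac12\min_{e\ne d}\{w_L(L_d-L_e)+w_U(U_d-U_e)\}.
$$
The maximin rule has $w_L=1$ and the maximax rule has $w_L=0$.

**Example 2 (Minimax regret rule).** With $R_e=\max_{f\ne e}U_f-L_e$, take $g^{\rm sel}=\frac14\min_{e\ne d}(R_e-R_d)$.

**Example 3 (Undominated policies).** Take $g^{\rm sel}=\frac12(U_d-\max_eL_e)$.

In these three examples, (2) has depth at most $5\lceil\log_2q\rceil$.

**Example 4 (Simulated quasi-Bayes rule).** Consider one treatment effect with lower components $y^L_j$ and upper components $y^U_j$. The rule of Christensen et al. (2023), computed from $m$ draws, treats according to the sign at $y=x$ of
$$
\frac1{2m}\sum_{i=1}^m\Big[\max\{\min_j(y+e_i)^U_j,0\}+\min\{\max_j(y+e_i)^L_j,0\}\Big].
$$
Here $e_i=\widehat\Sigma^{1/2}\nu_i$, the $\nu_i$ are independent standard normal vectors, and $\widehat\Sigma$ estimates the covariance matrix $\Sigma$ of $x$.

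Condition on the $\nu_i$. Replacing $\widehat\Sigma$ by $\Sigma$ gives a nonrandom function whose depth does not depend on $m$. It changes the display by at most $\|\widehat\Sigma-\Sigma\|_{\rm op}^{1/2}m^{-1}\sum_i\|\nu_i\|_2$. For fixed $q$, $\Lambda=O(\log n)$ and the sample covariance of bounded data, Assumption 4.1 therefore holds with $\zeta=O_p((\log n/n)^{1/4})$, uniformly in $m$. Han and McCloskey (2024) leave the case $m\to\infty$ open for their procedures. The guarded CI below covers it.

## 6 Construction and Validity of the Confidence Intervals

The letters $C,C_0,C_1$ denote universal constants, and $C$ may change from line to line. We write $\gamma$ for the standard normal measure on $\mathbb R$ and $\phi$ for its density.

### 6.1 Assumptions on the Data

**Assumption 6.1.** There are i.i.d. mean-zero vectors $X_1,\dots,X_n\in[-1,1]^q$ with covariance matrix $\Sigma$ such that, writing $S=n^{-1/2}\sum_iX_i$, with probability at least $1-e^{-\Lambda}$,
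$$
\|\sqrt n(\widehat\mu-\mu)-S\|_\infty\le\zeta\qquad\text{and}\qquad\max_{a,b}|\widehat\Sigma_{ab}-\Sigma_{ab}|\le\zeta .
$$

The bound of one is a choice of units. For sample means and the sample covariance, Hoeffding's inequality gives $\zeta=C\sqrt{\Lambda/n}$. For the conditional frequencies of Section 2, with instrument probabilities bounded below and $\Lambda/n$ small, linearization gives $\zeta=O(\Lambda/\sqrt n)$.

**Assumption 6.2.** $\Sigma_{aa}\ge\tau^2$ for every $a$.

No condition is placed on the variances of the comparisons made by the rule.

### 6.2 Conditional Confidence Intervals

Suppose the data fall in a cell $E$ whose active component is coordinate $a$. For a candidate value $v$ of $\mu_a$, let
$$
\widehat\sigma^2=\widehat\Sigma_{aa},\qquad\widehat c=\widehat\Sigma_{\cdot a}/\widehat\sigma,\qquad\widehat\theta=\sqrt n(\widehat\mu_a-v)/\widehat\sigma,\qquad x(t)=x+(t-\widehat\theta)\widehat c .
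$$
Along the line $x(t)$, the $t$-statistic varies while the regression residual of $x$ on $x_a$ stays fixed. For $s\in\mathbb R$ define
$$
\widehat N_s=\gamma\{t>\widehat\theta-s:\widehat g(x(t))>-s\},\qquad\widehat D_s=\gamma\{t:\widehat g(x(t))>s\},\qquad F_s(v)=\widehat N_s/\widehat D_s.\tag{3}
$$
Set $F_s=1$ if $\widehat\Sigma_{aa}\le0$ or $\widehat D_s=0$. In the examples, the sets in (3) are finite unions of intervals.

The statistic $F_0$ is the usual truncated-normal $p$-value (Lee et al., 2016; Fithian et al., 2017). On a polyhedral cell without ties it is the one used by Han and McCloskey (2024). A *guard* $s>0$ counts borderline outcomes in the numerator and omits them from the denominator.

For $s\ge0$ and $\alpha\in(0,1)$, the lower confidence bound is
$$
\widehat L^s_\alpha(d)=\sup\{v:F_s(v)\le\alpha\},\qquad\sup\emptyset=-\infty .
$$
Let $\widehat N'_s$ and $F'_s$ be defined as in (3) with $t<\widehat\theta+s$ in place of $t>\widehat\theta-s$. Using the upper endpoint's cell and active component, put $\widehat U^s_\alpha(d)=\inf\{v:F'_s(v)\le\alpha\}$, with $\inf\emptyset=\infty$.

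Let $\eta$ be any number satisfying
$$
\frac{C_0}{\tau^{3}}\left(\frac{\Lambda^2\log n}{\sqrt n}+\zeta\sqrt\Lambda\right)\le\eta\le1.\tag{4}
$$

**Theorem 6.1.** *There is a universal $C_0$ such that the following holds under Assumptions 4.1, 6.1 and 6.2 and condition (4). For every cell $E$ with active coordinate $a$ and every $\alpha\in(0,1)$,*
$$
\mathbb P\big(E\cap\{F_\eta(\mu_a)\le\alpha\}\big)\le\alpha\,\mathbb P(E)+Ce^{-\Lambda},\tag{5}
$$
*and likewise for $F'_\eta$. Consequently, for $\alpha_1,\alpha_2\in(0,1)$ and every $d$ with $\pi_d>0$,*
$$
\mathbb P\Big([L(d),U(d)]\subseteq\big(\widehat L^\eta_{\alpha_1}(d),\widehat U^\eta_{\alpha_2}(d)\big)\ \Big|\ d\in\widehat{\mathcal D}\Big)\ge1-\alpha_1-\alpha_2-\frac{Cq^2e^{-\Lambda}}{\pi_d}.\tag{6}
$$

Assumption 6.2 can be dropped from this theorem by setting $F_\eta=F'_\eta=1$ whenever $\widehat\sigma^2<2\tau^2$. The proof uses only the active component's variance, and a variance below $\tau^2$ triggers this convention with probability at least $1-e^{-\Lambda}$.

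Our proof gives a large value of $C_0$. Condition (4) therefore identifies the order of the guard, but it is not a numerical recommendation for moderate samples.

### 6.3 Accuracy of the Pivot

The next result shows when the guard costs almost nothing, and also when it can be omitted.

**Definition 6.1.** A cell is *$\kappa$-responsive*, for $\kappa\in(0,1]$, if there is a mean-zero function $\omega(X_1)$ with $|\omega|\le1$ such that $b=\mathbb E[\omega(X_1)X_1]$ satisfies
$$
g(y+tb)\ge g(y)+\kappa t\qquad\text{for all }y\in\mathbb R^q,\ t\ge0 .
$$

Reweighting the population by $1+t\omega$ shifts the mean of $X_1$ by $tb$. The definition asks that some such reweighting favor the cell.

**Theorem 6.2.** *Under the conditions of Theorem 6.1, let $E$ be a cell with $\mathbb P(E)>0$ and let $s\in[0,\eta]$. Put*
$$
\Delta=\sup_{0<\alpha<1}\big|\mathbb P(F_s(\mu_a)\le\alpha\mid E)-\alpha\big| .
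$$
*(a) In general,*
$$
\Delta\le C\eta\sqrt\Lambda+C\,\frac{\mathbb P(|\widehat g(x)|\le3\eta)+e^{-\Lambda}}{\mathbb P(E)} .
$$
*(b) If $E$ is $\kappa$-responsive, then $\Delta\le C\eta\sqrt\Lambda/\kappa+Ce^{-\Lambda}/\mathbb P(E)$.*

*The same bounds hold for $F'_s$.*

Responsiveness is compatible with a singular $\Sigma$. For the lower endpoint under maximin selection, one may use the cells $\{d\in\widehat{\mathcal D},\widehat j_L(d)=j\}$. Their margin is $\frac12\min_{a'\ne a}(y_a-y_{a'})$, where $a'$ ranges over the lower components. Taking $\omega=X_{1a}$ gives $\kappa=\frac12\min_{a'\ne a}(\Sigma_{aa}-\Sigma_{aa'})$ whenever this is positive. With equal variances, only pairwise correlations are restricted. For the other rules we have the following sufficient condition.

**Proposition 6.1.** *Suppose Assumption 6.1 holds and $\lambda_{\min}(\Sigma)\ge\tau^2$. The cells with margin (2) are $\kappa$-responsive, where*

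- *$\kappa=w_L^2\tau^2/160$ for the Hurwicz rule with $w_L>0$;*
- *$\kappa=\tau^2/320$ for the minimax regret rule;*
- *$\kappa=\tau^2/(288J_U)$ for the maximax rule and for undominated policies.*

**Corollary 6.1.** *Let $\widehat\mu$ and $\widehat\Sigma$ be the sample mean and covariance of i.i.d. vectors $\mu+X_i$, where $\mathbb EX_i=0$, $\|X_i\|_\infty\le1$ and $\lambda_{\min}(\Sigma)\ge\tau^2$. Select a policy by minimax regret, or by a Hurwicz rule with $w_L>0$, and use the margin (2). For every $d$ with $\pi_d>0$,*
$$
\sup_{0<\alpha<1}\Big|\mathbb P\Big(\mu^L_{d,\widehat j_L(d)}\le\widehat L^0_\alpha(d)\ \Big|\ d\in\widehat{\mathcal D}\Big)-\alpha\Big|\le C'\,\frac{\log^{5/2}(nq/\pi_d)\,\log n}{\sqrt n},
$$
*where $C'$ depends only on $\tau$ and, for the Hurwicz rule, on $w_L$. The corresponding statement holds for $\widehat U^0_\alpha(d)$.*

Thus the unguarded bounds are nearly quantile-unbiased for the active components, even when $\log(q/\pi_d)$ grows almost as fast as $n^{1/5}$. As in fixed dimension, coverage of the whole interval $[L(d),U(d)]$ may be conservative.

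**Proposition 6.2.** *In the example of Section 3.2, take $\mu=0$ and $\widehat\Sigma=\Sigma=1$, and fix $\alpha\in(0,1)$. For all large even $n$ and all $s\in[0,1/(4\sqrt n)]$,*
$$
\mathbb P(F_s(0)\le\alpha\mid g(x)>0)=1 .
$$
*With the same data and no selection, the distance $\Delta$ for $F_0$ is at least a constant multiple of $n^{-1/2}$.*

In this example, Theorem 6.1 shows that a guard of order $\log^3n/\sqrt n$ suffices. The power of $n$ is therefore optimal both in (4) and in Theorem 6.2. We do not claim that the powers of $\Lambda$ are optimal.

### 6.4 Unconditional Coverage and Length

When a single policy is selected, multiply (6) by $\pi_d$ and sum over $d$, counting each cell's error once. This gives unconditional coverage of at least $1-\alpha_1-\alpha_2-Cq^2e^{-\Lambda}$.

Conditional CIs can be very long (Kivaranovic and Leeb, 2021), and a guarded bound can be infinite near a tie. One may intersect the CI with
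$$
\big[\widehat L(d)-(2\sqrt\Lambda+\zeta)/\sqrt n,\ \ \widehat U(d)+(2\sqrt\Lambda+\zeta)/\sqrt n\big].
$$
By Hoeffding's inequality, these intervals cover simultaneously for all $d$ with probability at least $1-2e^{-\Lambda}$. The intersection therefore retains the conditional guarantee (6).

Used alone, this projection interval always adds a multiple of $\sqrt\Lambda$ standard errors. In Examples 1–3, the guarded bounds instead approach the conventional normal bounds as the observed margin grows and $\eta\to0$.

### 6.5 Why the Construction Works

Fix a coordinate $a$ and define
$$
\sigma^2=\Sigma_{aa},\qquad c=\Sigma_{\cdot a}/\sigma,\qquad\theta(y)=y_a/\sigma,\qquad z(y)=y-\theta(y)c .
$$
Then $\|c\|_\infty\le1$, $\theta(y+tc)=\theta(y)+t$ and $z(y+tc)=z(y)$. Let $\mathcal N$ be standard normal and independent of the data, and put
$$
S^*=z(S)+\mathcal Nc .
$$
Truncated-normal inference is exact for $S^*$, although $S^*$ need not be close to Gaussian.

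**Theorem 6.3.** *Let $X_1,\dots,X_n$ be i.i.d. mean-zero vectors in $[-1,1]^q$, and suppose $\sigma\ge\tau$. Let $\Gamma$ have depth at most $\Lambda$, and let $C_1\tau^{-2}\Lambda^2\log n/\sqrt n\le\epsilon\le1$ for a large enough universal $C_1$. Then*
$$
\mathbb P(\Gamma(S)>\epsilon)\le\mathbb P(\Gamma(S^*)>0)+Ce^{-\Lambda},
$$
*and the same holds with $S$ and $S^*$ exchanged.*

For $q=1$ this follows from the quantile coupling of Komlós et al. (1975). In high dimension, $z(S)$ may contain enough information to recover $\theta(S)$. The theorem says that a function of moderate depth cannot use this information with a margin larger than $\epsilon$.

## A Technical Appendix

Write $h=n^{-1/2}$, $\delta=e^{-\Lambda}$ and $\psi(t)=1/(1+e^{-t})$. For a smooth function $f$, let $\|D^mf\|_1$ be the sum of the absolute entries of its $m$th derivative tensor. Given $\rho>0$, define
$$
[f](y)=\sum_{m\ge1}\frac{\rho^m}{m!}\|D^mf(y)\|_1 .
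$$
Give formal power series the norm $\|\sum_\nu p_\nu u^\nu\|=\sum_\nu|p_\nu|\rho^{|\nu|}$, which is submultiplicative. Then $[f](y)$ is the norm of the Taylor series of $f(y+\cdot)-f(y)$.

**Lemma A.1.** *Let $\Gamma$ have depth at most $\Lambda$ and let $\beta>0$. There is a smooth function $\widetilde\Gamma$ with $|\widetilde\Gamma-\Gamma|\le\Lambda/\beta$ and the following property. Let $A$ be an affine map whose matrix has absolute row sums at most $\lambda$, let $s\in\mathbb R$, and put*
$$
f=\psi\big(\beta(\widetilde\Gamma\circ A+s)\big),\qquad w=4\lambda\beta f(1-f),\qquad\rho=\frac1{4(\Lambda+2)\lambda\beta}.
$$
*Then*
$$
[f]\le\rho w\le1,\qquad w(y')\le2w(y)\ \text{ whenever }\|y-y'\|_\infty\le\rho.\tag{A.1}
$$

**Proof:** In the construction of $\Gamma$, replace each $\max(u_1,u_2)$ by $\beta^{-1}\log(e^{\beta u_1}+e^{\beta u_2})$, and treat minima in the same way with $-\beta$. The resulting $\widetilde\Gamma$ is 1-Lipschitz, and each layer adds an error of at most $\beta^{-1}\log2$.

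Suppose $[f_1],[f_2]\le r<1/2$ everywhere, and let $T_i$ be the Taylor series of $f_i(y+\cdot)-f_i(y)$. The corresponding series for $\log(e^{f_1}+e^{f_2})$ is
$$
\log\{1+p(e^{T_1}-1)+(1-p)(e^{T_2}-1)\}
$$
for some $p\in(0,1)$. We have $\|e^{T_i}-1\|\le r/(1-r)$, and $\|\log(1+T)\|\le\|T\|/(1-\|T\|)$ when $\|T\|<1$. The display therefore has norm at most $r/(1-2r)$.

Thus a smoothed maximum or minimum lowers $1/r$ by at most $2$, while a convex combination does not increase $r$. The affine functions at the bottom of $\beta\widetilde\Gamma\circ A$ satisfy the bound with $r_0=\lambda\beta\rho=1/(4\Lambda+8)$. Hence $[\beta\widetilde\Gamma\circ A]\le2r_0$.

Let $T$ now be the series for $\beta\widetilde\Gamma\circ A$, and let $p=f(y)$. The series of $f(y+\cdot)-p$ is
$$
p(1-p)\frac{e^T-1}{1+p(e^T-1)} .
$$
Its norm is at most $p(1-p)\,2r_0/(1-4r_0)\le4r_0p(1-p)=\rho w(y)\le1$.

Finally, $\log\{\psi(1-\psi)\}$ is 1-Lipschitz. So $\log w$ changes by at most $r_0<\log2$ over a distance $\rho$. ∎

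**Lemma A.2.** *Let $X_1,\dots,X_n$ be i.i.d. mean-zero vectors in $[-1,1]^{q'}$, $q'\le q+1$, with covariance matrix $\Sigma$, and let $S=h\sum_iX_i$. Suppose $f$ and $w$ satisfy (A.1) and $\rho\sqrt n\ge22\log n$. For every coordinate $a$,*
$$
\big|\mathbb E[S_af(S)]-\mathbb E[\Sigma_{a\cdot}\nabla f(S)]\big|\le C\sqrt{\Lambda/n}\;\mathbb Ew(S)+C\delta^6 .
$$

**Proof:** Let $X'$ be an independent copy of $X_1$, and let $S'=S-hX_1+hX'$. For $t\in[0,1]$ put
$$
\varphi(t)=h^{-1}\mathbb E\big[X_{1a}f(S'+t(S-S'))\big].
$$
Its derivatives are
$$
\varphi^{(m)}(t)=h^{m-1}\mathbb E\big\langle X_{1a}(X_1-X')^{\otimes m},\,D^mf(S'+t(S-S'))\big\rangle.\tag{A.2}
$$
The vector $X_1$ is centered and independent of $(X',S')$. Hence $\varphi(0)=0$ and $\varphi'(0)=\mathbb E[\Sigma_{a\cdot}\nabla f(S)]$. By symmetry among the observations, $\varphi(1)=\mathbb E[S_af(S)]$. The quantity to be bounded is therefore at most $\sup|\varphi''|$.

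By the mean value theorem, $\varphi^{(m+1)}$ takes the value $\varphi^{(m)}(1)-\varphi^{(m)}(0)$ somewhere in $[0,1]$. Thus
$$
\sup|\varphi^{(m+1)}|\le|\varphi^{(m)}(1)-\varphi^{(m)}(0)|+\sup|\varphi^{(m+2)}| .
$$
Iterating up to $r=\lceil\log n\rceil$ gives
$$
\sup|\varphi''|\le\sum_{m=1}^r|\varphi^{(m)}(1)-\varphi^{(m)}(0)|+\sup|\varphi^{(r+2)}|.\tag{A.3}
$$

To evaluate the differences, exchange $X_1$ and $X'$ in the formula for $\varphi^{(m)}(0)$. Define
$$
\Xi_m(\xi)=\mathbb E\big[\xi_a(\xi-X')^{\otimes m}-X'_a(X'-\xi)^{\otimes m}\big],\qquad T_m=h\sum_{i=1}^n\Xi_m(X_i).
$$
Using symmetry among the observations again, we obtain
$$
\varphi^{(m)}(1)-\varphi^{(m)}(0)=h^{m-1}\mathbb E\langle\Xi_m(X_1),D^mf(S)\rangle=h^m\,\mathbb E\langle T_m,D^mf(S)\rangle .
$$

Exchangeability gives $\mathbb E\,\Xi_m(X_1)=0$, and the entries of $\Xi_m(X_1)$ are bounded by $2^{m+1}$. By Hoeffding's inequality, every entry of $T_m$ is at most $2^{m+3}\sqrt{m\Lambda}$ in absolute value, except with probability at most $2(q')^me^{-8m\Lambda}\le\delta^7$. The entries never exceed $2^{m+1}\sqrt n$.

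From (A.1), $\|D^mf\|_1\le m!\,\rho^{-m}\rho w$ and $\rho w\le1$. Hence
$$
|\varphi^{(m)}(1)-\varphi^{(m)}(0)|\le2\,m!\,(2h/\rho)^m\big\{4\sqrt{m\Lambda}\,\rho\,\mathbb Ew(S)+\sqrt n\,\delta^7\big\}.
$$
The condition on $\rho$ gives $2(r+2)h/\rho\le1/e$. Therefore
$$
m!\,(2h/\rho)^m\le(2h/\rho)\,e^{1-m}\qquad(1\le m\le r+2).
$$
The sum in (A.3) is thus at most $Ch\sqrt\Lambda\,\mathbb Ew(S)+C\delta^6$.

For the remainder, note that $\|S-S'\|_\infty\le2h\le\rho$. Then (A.1) and (A.2) give
$$
\sup|\varphi^{(r+2)}|\le2(\rho/h)(r+2)!\,(2h/\rho)^{r+2}\,\mathbb Ew(S)\le4n^{-1}\mathbb Ew(S).\qquad∎
$$

**Proof of Theorem 6.3:** Take $\beta=8\Lambda/\epsilon$ in Lemma A.1, so that $|\widetilde\Gamma-\Gamma|\le\epsilon/8$. For $\vartheta\in[0,\pi/2]$ and $u,s\in\mathbb R$, define
$$
A_{\vartheta,u}y=z(y)+\{\theta(y)\cos\vartheta+u\sin\vartheta\}c,\qquad f(y;\vartheta,u,s)=\psi\big(\beta(\widetilde\Gamma(A_{\vartheta,u}y)+s)\big).
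$$
Let $M(\vartheta,s)=\mathbb Ef(S;\vartheta,\mathcal N,s)$. The vector $A_{\vartheta,\mathcal N}S$ equals $S$ at $\vartheta=0$ and $S^*$ at $\vartheta=\pi/2$.

The chain rule gives $\partial_\vartheta f=u\,c'\nabla_yf-\theta(y)\,\partial_uf$. Gaussian integration by parts in $\mathcal N$ then yields
$$
\partial_\vartheta M=\sigma^{-1}\,\mathbb E\big[\mathcal N\{\Sigma_{a\cdot}\nabla_yf-S_af\}\big].
$$

Lemma A.1 applies with $\lambda=2/\tau$, and then $w=8\tau^{-1}\partial_sf$. For large $C_1$, its value of $\rho$ satisfies $\rho\sqrt n\ge22\log n$. Applying Lemma A.2 conditionally on $\mathcal N$ gives
$$
|\partial_\vartheta M|\le C\tau^{-2}\sqrt{\Lambda/n}\;\mathbb E[\,|\mathcal N|\,\partial_sf\,]+C\tau^{-1}\delta^6 .
$$
Since $0\le\partial_sf\le\beta$, splitting at $|\mathcal N|=4\sqrt\Lambda$ bounds the last expectation by $4\sqrt\Lambda\,\partial_sM+\beta\delta^8$. The conditions on $\epsilon$ imply $\tau^{-2}\sqrt{\Lambda/n}\,\beta\le C$ and $\tau^{-1}\le\sqrt n\le\delta^{-1}$. Hence
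$$
|\partial_\vartheta M|\le\upsilon\,\partial_sM+C\delta^5,\qquad\upsilon=C\tau^{-2}\Lambda/\sqrt n\le\epsilon/4 .
$$
Integrate along lines of slope $\pm\upsilon$ in the $(\vartheta,s)$ plane. Since $M$ increases in $s$, we obtain
$$
M(0,-\tfrac34\epsilon)\le M(\tfrac\pi2,-\tfrac14\epsilon)+C\delta^5,\qquad M(\tfrac\pi2,-\tfrac34\epsilon)\le M(0,-\tfrac14\epsilon)+C\delta^5 .
$$
Both claims now follow from
$$
\mathbf 1\{\Gamma>\epsilon\}\le\psi\big(\beta(\widetilde\Gamma-\tfrac34\epsilon)\big)+\delta,\qquad\psi\big(\beta(\widetilde\Gamma-\tfrac14\epsilon)\big)\le\mathbf 1\{\Gamma>0\}+\delta.\qquad∎
$$

The next step expresses rejection by the pivot through a function of depth $O(\Lambda)$. We use the theorem of Ajtai et al. (1983): $N\ge2$ real numbers can be sorted by a fixed network with at most $C\log N$ layers of pairwise maxima and minima. In particular, any order statistic of $N$ functions of depth at most $k$ has depth at most $k+C\log N$.

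Fix a cell, and evaluate all sample quantities at $v=\mu_a$. Put
$$
\epsilon=\eta/8,\qquad R=2\sqrt\Lambda,\qquad G(y)=g(\sqrt n\mu+y).
$$
Let $\gamma_R$ be the restriction of $\gamma$ to $[-R,R]$, which omits mass at most $\delta$. Define
$$
D_s(y)=\gamma_R\{t:G(z(y)+tc)>s\},\qquad N_s(y)=\gamma_R\{t>\theta(y)-s:G(z(y)+tc)>-s\}.
$$
For $\alpha,\alpha'\in[0,1]$, let
$$
H_s=\alpha D_s-\alpha'D_{-s}-N_s,\qquad\widehat H_s=\alpha\widehat D_s-\alpha'\widehat D_{-s}-\widehat N_s .
$$
Both are nonincreasing in $s$.

**Lemma A.3.** *Under the conditions of Theorem 6.1, for all real $s$ and $s'$,*
$$
\mathbb P\big(\widehat g(x)\ge s',\ \widehat H_s\ge0\big)\le\mathbb P\big(G(S^*)>s'-3\epsilon,\ H_{s-4\epsilon}(S^*)\ge-2\delta\big)+C\delta.\tag{A.4}
$$
*Moreover,*
$$
\mathbb P(\widehat g(x)>s+2\epsilon)-C\delta\le\mathbb P(G(S^*)>s)\le\mathbb P(\widehat g(x)>s-2\epsilon)+C\delta.\tag{A.5}
$$

**Proof:** *Step 1: estimation error.* Outside an event of probability $C\delta$, the bounds in Assumptions 4.1 and 6.1 hold and $|S_a|\le2\sqrt\Lambda$. We work outside that event.

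Condition (4) gives $\zeta\le\tau^2/2$, so $\widehat\sigma\ge\sigma/\sqrt2$ and $|\sigma/\widehat\sigma-1|\le\sqrt2\,\zeta/\tau^2$. It follows that
$$
\|\widehat c-c\|_\infty\le3\zeta/\tau^2,\qquad|\widehat\theta-\theta(S)|\le C\zeta\sqrt\Lambda/\tau^3 .
$$
For $|t|\le R$, the point $x(t)$ is therefore within $C\zeta\sqrt\Lambda/\tau^3$ of $\sqrt n\mu+z(S)+tc$. If $C_0$ is large, each of
$$
|\widehat\theta-\theta(S)|,\qquad|\widehat g(x)-G(S)|,\qquad\sup_{|t|\le R}|\widehat g(x(t))-G(z(S)+tc)|
$$
is at most $\epsilon$. The second bound and Theorem 6.3 give (A.5). The first and third give
$$
\widehat H_s\le H_{s-\epsilon}(S)+\delta.\tag{A.6}
$$

*Step 2: reduction to an order statistic.* Write $G_t=G(z(y)+tc)$ and $h_0=-(1+\alpha')\gamma_R(\mathbb R)$. Then
$$
H_s(y)=h_0+\int\Big(\alpha\mathbf 1\{G_t>s\}+\alpha'\mathbf 1\{-G_t\ge s\}+\mathbf 1\{\max(-G_t,\theta(y)-t)\ge s\}\Big)\,d\gamma_R(t).
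$$
The three functions inside the indicators are 1-Lipschitz in $t$. Round $t$ to the nearest multiple of $\epsilon$ and make all inequalities strict. This gives
$$
\overline H_s(y)=h_0+\sum_{i=1}^{m}p_i\mathbf 1\{\Gamma_i(y)>s\},\qquad H_{s+\epsilon}\le\overline H_s\le H_{s-\epsilon}.
$$
Here $m\le Cn$, $p_i\ge0$ and $-h_0\le\sum_ip_i\le3$. Each $\frac\tau2\Gamma_i$ has depth at most $\Lambda+1$, because the affine functions at the bottom of $\Gamma_i$ have coefficient norm at most $2/\tau$.

Form a list in which $\Gamma_i$ appears $\lceil p_im/\delta\rceil$ times. Its length is at most $4m/\delta\le e^{C\Lambda}$. Let $Q(y)$ be its $r$th largest entry, where $r=\lceil m(-h_0-\delta)/\delta\rceil$. This rank lies between one and the length of the list.

Rounding each $p_i$ up to a multiple of $\delta/m$ increases $\overline H_s$ by at most $\delta$. The rounded sum is at least $-\delta$ exactly when $Q>s$. Hence, for all $s$ and $y$,
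$$
H_{s+\epsilon}(y)\ge-\delta\ \Longrightarrow\ Q(y)>s\ \Longrightarrow\ H_{s-\epsilon}(y)\ge-2\delta.\tag{A.7}
$$
By the sorting theorem, $\frac\tau2Q$ has depth at most $C\Lambda$.

*Step 3: replacement.* Put
$$
\Gamma=\tfrac\tau2\min\{G-s'+3\epsilon,\ Q-s+3\epsilon\}.
$$
By Step 1, (A.6) and (A.7), the event on the left of (A.4) implies $\Gamma(S)>\tau\epsilon/2$, outside probability $C\delta$. Apply Theorem 6.3 with $C\Lambda$ in place of $\Lambda$ and $\tau\epsilon/2$ in place of $\epsilon$. Condition (4) permits this when $C_0$ is large. Finally, (A.7) shows that $\Gamma(S^*)>0$ implies the event on the right of (A.4). ∎

**Proof of Theorem 6.1:** Take $\alpha'=0$. The event in (5) implies $\widehat g(x)\ge0$ and $\widehat H_\eta\ge0$. Apply (A.4) with $s'=0$ and $s=\eta=8\epsilon$. Given $z=z(S)$, let
$$
I=\{t\in[-R,R]:G(z+tc)>-3\epsilon,\ H_{4\epsilon}(z+tc)\ge-2\delta\}.
$$
The left side of (5) is then at most $\mathbb E\gamma(I)+C\delta$. For every $t\in I$,
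$$
\gamma(I\cap[t,\infty))\le N_{4\epsilon}(z+tc)\le\alpha D_{4\epsilon}(z)+2\delta .
$$
Letting $t$ approach $\inf I$ gives the same bound for $\gamma(I)$. By (A.5),
$$
\mathbb ED_{4\epsilon}(z)\le\mathbb P(G(S^*)>4\epsilon)\le\mathbb P(E)+C\delta .
$$
This proves (5). Reversing the sign of coordinate $a$ preserves the assumptions and exchanges $F_s$ with $F'_s$, so (5) also holds for $F'_\eta$.

Next we invert the test. For $s\ge0$, the substitution $u=t-\widehat\theta$ gives
$$
\widehat N_s-\alpha\widehat D_s=\int k(u)\,\phi(\widehat\theta+u)\,du .
$$
The function $k$ does not depend on $v$. It is nonpositive for $u\le-s$ and nonnegative for $u>-s$. After division by $\phi(\widehat\theta-s)$, the integral is therefore continuous and nondecreasing in $v$. Whether $\widehat D_s$ vanishes does not depend on $v$. Thus
$$
v\le\widehat L^s_\alpha(d)\iff F_s(v)\le\alpha,\tag{A.8}
$$
and symmetrically for the upper bound.

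On a lower-endpoint cell we have $L(d)\ge\mu_a$. So $L(d)\le\widehat L^\eta_{\alpha_1}(d)$ implies $F_\eta(\mu_a)\le\alpha_1$. The upper endpoint is symmetric. Summing (5) over the cells of both endpoints and dividing by $\pi_d$ gives (6). ∎

**Proof of Theorem 6.2:** *Part (a).* We may assume $\eta\sqrt\Lambda\le1/4$, since otherwise the claim is trivial. Then $2\eta\le1/R$. Let
$$
P_0=\mathbb P(|\widehat g(x)|\le3\eta),\qquad\mathcal E=\eta\sqrt\Lambda\,\mathbb P(E)+P_0+\delta .
$$
By (A.5),
$$
|\mathbb P(G(S^*)>u)-\mathbb P(E)|\le P_0+C\delta\qquad(|u|\le2\eta).\tag{A.9}
$$
We first show that, for $0\le\alpha'\le\alpha\le1$,
$$
\mathbb P\big(E\cap\{\widehat H_{-\eta}\ge0\}\big)\le(\alpha-\alpha')\,\mathbb P(E)+C\mathcal E.\tag{A.10}
$$

Discard the part of $E$ on which $\widehat g(x)<3\eta$, at a cost of $P_0$. Apply (A.4) at the levels $3\eta$ and $-\eta$. The left side of (A.10) is then at most $\mathbb E\gamma(I)+P_0+C\delta$, where $z=z(S)$ and
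$$
I=\{t\in[-R,R]:G(z+tc)>2\eta,\ H_{-2\eta}(z+tc)\ge-2\delta\}.
$$
If $I$ is nonempty, choose $t_1\in I$ with $t_1\le\inf I+\eta$. Then
$$
\gamma(I)\le N_{-2\eta}(z+t_1c)+\gamma([t_1-\eta,t_1+2\eta])\le\alpha D_{-2\eta}(z)-\alpha'D_{2\eta}(z)+2\delta+C\eta\,\phi(t_1).
$$

On $[t_1,t_1+1/R]$ we have $\phi\ge\phi(t_1)/C$. The function $G_t=G(z+tc)$ is 1-Lipschitz in $t$ and exceeds $2\eta$ at $t_1$. Either it stays positive on this interval, or it takes values in $(0,2\eta]$ on a subset of length at least $2\eta$. In both cases
$$
\eta\,\phi(t_1)\le C\eta R\,\gamma\{t:G_t>0\}+C\gamma\{t:0<G_t\le2\eta\}.
$$
The resulting bound on $\gamma(I)$ does not involve $t_1$. It is nonnegative, so it also holds when $I$ is empty. Taking expectations and using (A.9)—with $\mathbb ED_u(z)$ within $\delta$ of $\mathbb P(G(S^*)>u)$—proves (A.10).

Now fix $s\in[0,\eta]$ and $\alpha\in(0,1)$. If $F_s\le\alpha$, then $\widehat H_{-\eta}\ge\widehat H_s\ge0$ for the weights $(\alpha,0)$. By (A.10),
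$$
\mathbb P(E\cap\{F_s\le\alpha\})\le\alpha\,\mathbb P(E)+C\mathcal E .
$$

If $F_s>\alpha$, then $\widehat N_\eta\ge\alpha\widehat D_\eta$, except on $\{\widehat\Sigma_{aa}\le0\}$, which has probability at most $\delta$. The sets defining $\widehat N_\eta$ and $\widehat N'_{-\eta}$ are disjoint subsets of the set defining $\widehat D_{-\eta}$. Hence
$$
\widehat N'_{-\eta}\le\widehat D_{-\eta}-\alpha\widehat D_\eta .
$$
Apply (A.10) with the sign of coordinate $a$ reversed and with the weights $(1,\alpha)$. This gives
$$
\mathbb P(E\cap\{F_s>\alpha\})\le(1-\alpha)\,\mathbb P(E)+C\mathcal E .
$$
The two inequalities prove part (a).

*Part (b).* We may assume $\eta\sqrt\Lambda\le\kappa$. Let $\widetilde G$ be given by Lemma A.1 with $\beta=8\Lambda/\eta$, and note that $\beta\le\sqrt n$. With $\omega$ and $b$ as in Definition 6.1, put
$$
f_t(y)=\psi\big(\beta\widetilde G(y+tb)\big),\qquad M(t)=\mathbb Ef_t(S),\qquad S_\omega=h\sum_i\omega(X_i).
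$$
Apply Lemma A.2 to the vectors $(X_i,\omega(X_i))$ and their last coordinate. Here $\lambda=1$ and $w\le4\beta f_t$, and (4) gives the required condition on $\rho$. We obtain
$$
M'(t)=\mathbb E[b'\nabla f_t(S)]\le\mathbb E[S_\omega f_t(S)]+C\sqrt\Lambda\,M(t)+C\delta^6 .
$$
Hoeffding's inequality gives $\mathbb E[S_\omega f_t(S)]\le2\sqrt\Lambda\,M(t)+\sqrt n\,\delta^2$. Thus
$$
(M+\delta)'\le C\sqrt\Lambda\,(M+\delta).
$$

Let $t_*=5\eta/\kappa$. By responsiveness, $G(y)\ge-4\eta$ implies $f_{t_*}(y)\ge1-\delta$. Likewise, $G(y)\le4\eta$ implies $f_{-t_*}(y)\le\delta$. Integrating the differential inequality from $-t_*$ to $t_*$ gives
$$
\mathbb P(G(S)\ge-4\eta)\le e^{C\eta\sqrt\Lambda/\kappa}\big\{\mathbb P(G(S)>4\eta)+2\delta\big\}.
$$
Subtract $\mathbb P(G(S)>4\eta)$, and recall that $|\widehat g(x)-G(S)|\le\eta/8$ outside probability $C\delta$. This yields
$$
P_0\le C\eta\sqrt\Lambda\,\mathbb P(E)/\kappa+C\delta .
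$$
Part (a) completes the proof. The statements for $F'_s$ follow by reversing the sign of coordinate $a$. ∎

**Proof of Proposition 6.1:** Suppose a vector $b_0$ satisfies $g(y+tb_0)\ge g(y)+t$ for all $y$ and $t\ge0$. Put
$$
T=b_0'\Sigma^{-1}X_1,\qquad V=\mathbb ET^2\le\|b_0\|_2^2/\tau^2,\qquad\overline T=T\,\mathbf 1\{|T|\le2V\}.
$$
Then $\mathbb E[TX_1]=b_0$, and
$$
\|\mathbb E[\overline TX_1]-b_0\|_\infty\le\mathbb E\big[|T|\mathbf 1\{|T|>2V\}\big]\le\tfrac12 .
$$
Take $\omega=(\overline T-\mathbb E\overline T)/(4V)$. Since $g$ is 1-Lipschitz, the cell is responsive with $\kappa=1/(8V)\ge\tau^2/(8\|b_0\|_2^2)$.

Let $e_L$ and $e_U$ be the unit vectors of the two active components of $d$. Let $e$ be the sum of the unit vectors of its other upper components. Direct substitution in (2) shows that the following choices work.

| Rule | $b_0$ | Bound on $\lVert b_0\rVert_2^2$ |
|---|---|---|
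| Hurwicz, $w_L>0$ | $(4/w_L)e_L-2e_U$ | $20/w_L^2$ |
| Minimax regret | $6e_L-2e_U$ | $40$ |
| Maximax or undominated | $2e_L+4e_U+6e$ | $36J_U$ |

The stated values of $\kappa$ follow. ∎

**Proof of Corollary 6.1:** Take $\Lambda=C\log(nq/\pi_d)$, with $C$ large enough that $\Lambda\ge\log(4nq)$, that $\Lambda$ exceeds the depth of (2), and that $q^2e^{-\Lambda}/\pi_d\le1/n$. The assumptions then hold with $\zeta=C\sqrt{\Lambda/n}$.

Let $\eta$ equal the left side of (4). If $\eta>1$, the claim is trivial for a suitable $C'$. Otherwise, apply Theorem 6.2(b) with $s=0$ to each cell of $d$, using Proposition 6.1 and (A.8). Averaging with weights $\mathbb P(E)/\pi_d$ bounds the error by $C\eta\sqrt\Lambda/\kappa+C/n$, which has the stated order. ∎

**Proof of Proposition 6.2:** On the selection event, $x=0$, so $\widehat\theta=0$ and $x(t)=t$. For $0\le s\le h/4$, definition (1) gives
$$
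\widehat N_s\le\gamma((-h/4,3h/4))\le h,\qquad\widehat D_s\ge\sum_{i=1}^n\gamma((t_i-h/4,t_i+h/4))\longrightarrow\tfrac18 .
$$
Hence $F_s(0)\to0$ uniformly in $s$, which proves the first claim. Without selection, $F_0(0)=\gamma((x,\infty))$. This has an atom at $1/2$ of mass $\mathbb P(x=0)\sim\sqrt{2/(\pi n)}$, which proves the second. ∎

## References

Ajtai, M., Komlós, J. and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica* 3.

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139.

Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41.

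Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Annals of Statistics* 50.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Annals of Applied Probability* 33.

Christensen, T., Moon, H. R. and Schorfheide, F. (2023). Optimal decision rules when payoffs are partially identified. arXiv:2204.11748.

Fithian, W., Sun, D. and Taylor, J. (2017). Optimal inference after model selection. arXiv:1410.2597.

Han, S. (2024). Optimal dynamic treatment regimes and partial welfare ordering. *Journal of the American Statistical Association* 119.

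Han, S. and McCloskey, A. (2024). Post-selection inference for partially identified parameters. arXiv:2403.00422.

*High-dimensional moderate deviations and Gaussian bootstrap over rectangles* (2026). arXiv:2612.11551.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* 116.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* 44.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Panigrahi, S. (2023). Carving model-free inference. *Annals of Statistics* 51.

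Peccati, G. and Turchi, N. (2021). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scandinavian Journal of Statistics* 44.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* 46.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *Annals of Statistics* 46.
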